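# Optimal Model-Free Localization When the Joint Law of the Sensors Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract—We determine how well a sensor network can detect and localize a release when simulation supplies the laws of small, possibly overlapping, groups of sensors but not the joint law of the network. Performance is measured in the worst case over all joint laws that agree with these descriptors. We consider a fixed network with a finite alphabet and assume that the descriptors come from a regular process, such as a Markov or hidden Markov chain whose probabilities are bounded away from zero. We prove that, for every event, the sharp probability bound implied by the descriptors is matched by a union bound over events of single groups. The two differ by at most a factor polynomial in the number of samples, and by a constant factor if the process is independent over time. Hence every centralized localization rule is matched, within such a factor, by a rule in which each group sends one bit per release scenario. For finitely many stationary scenarios we identify the optimal error exponent and a rule that attains it. We also obtain an optimal detector for iid descriptors and an optimal sensor placement for single-sensor Markov descriptors.**

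**Index Terms—Source detection, source localization, data fusion, minimax hypothesis testing, large deviations, overlapping marginals, sensor placement.**

## I. INTRODUCTION

A Chemical, Biological, Radiological, or Nuclear (CBRN) release in a city is hard to trace by inverting a dispersion model. Locke and Paschalidis [1] proposed to simulate candidate releases instead, to summarize each sensor by a Markov descriptor, and to localize by hypothesis testing.

The difficulty in this approach is fusion. Sensors exposed to one plume are dependent, and their joint law has too many parameters to be fitted. The work in [1] therefore offers three rules. A sequential rule consults one sensor per comparison, a centralized rule adds the log-likelihoods of all sensors, and a hybrid rule adds a few of them. Only the first has an error guarantee, and in some of the reported experiments discarding sensors improved accuracy. This leaves open what the best rule is, whether it must be centralized, and what is gained by also fitting pairs or triples of sensors.

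We answer these questions for descriptors of an arbitrary family of sensor groups. The hard case is that of overlapping groups, because their laws can certify facts that no single group reveals. The laws of all pairs, for example, determine the variance of the sum of all readings. They can thus show that an event is nearly impossible although every pair finds it ordinary, and the gain can be exponential in the number of samples (Section VIII-A). Our main theorem shows that this gain disappears when the underlying process is noisy and forgets its past. The precise condition, which we call *regularity*, is given in Definition 1.

Our contributions, for a fixed network with a finite alphabet and regular descriptors, are as follows:

1) For every event, a union bound over single groups matches the largest probability consistent with the descriptors. The loss is polynomial in the number of samples $n$, and is bounded uniformly in $n$ for a process that is independent over time (Theorem IV.1).
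2) Every localization rule is matched, within the same type of factor and in all scenarios at once, by a rule in which each group only vetoes scenarios (Theorem VI.1).
3) For finitely many stationary scenarios we find the optimal localization exponent and a rule that attains it. The formula is single-letter for independent and identically distributed (iid) descriptors (Theorem VI.2).
4) For iid descriptors we prove a Sanov theorem under marginal constraints and the optimality of the detector used in [1]. For single-sensor Markov descriptors we give a placement that is optimal over all fusion rules.

Section II reviews related work and Section III states the problem. Section IV presents the main theorem. Sections V, VI, and VII treat detection, localization, and placement. Section VIII contains examples and Section IX concludes. The longer proofs are in the Appendices.

*Notational Conventions:* Superscripts select sensors, so that $\mathbf y^S$ holds the readings of the sensors in $S$ and $P^S$ is the corresponding marginal of a law $P$. The set of laws on a finite set $\mathscr A$ is $M_1(\mathscr A)$, relative entropy is $H(\cdot|\cdot)$, and logarithms are natural.

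## II. RELATED WORK

The descriptor approach of [1] builds on [2], and its detection stage uses Hoeffding's test [3]. When the joint law is known, designing local decisions for dependent sensors is NP-hard [4], and zero-rate communication generally lowers the error exponent [5].

Unknown dependence is well understood for *disjoint* groups. Rüschendorf [6] studied robust tests with given one-dimensional marginals. De Oliveira, Ishii, and Lin [7] showed that the best single source is robustly optimal for two states and two actions, and characterized optimal strategies for larger problems. Vovk and Wang [8] studied the merging of evidence from arbitrarily dependent tests. For two disjoint groups, Theorem IV.1 holds with equality by Strassen's theorem [9], and the large deviations of couplings of two product laws were found by Yu and Tan [10] and Yu [11]. Our exponents reduce to their maximum of two relative entropies in that case.

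For *overlapping* groups, consistent marginals are guaranteed to extend to a joint law only for acyclic families [12], and tractable bounds typically use this structure [13]. In general one has linear programming duality [14], with dual variables of both signs. Gladkov, Kolesnikov, and Zimin [15] control dual solutions when some joint law has a density bounded above and below with respect to a product law. Similar density conditions underlie the $L^2$ inequalities in [16], [17]. For $n$ samples of dependent sensors, such density bounds deteriorate exponentially in $n$. Hartz's theorem that finite sums of Fock spaces are closed [18] yields an $L^2$ inequality that is uniform in $n$ for iid laws. Bounds on probabilities require an $L^1$ inequality, which is our Theorem IV.2. To our knowledge, neither this inequality nor the optimal exponent for general overlapping descriptors was known.

Our proof borrows two ideas. One is the filling of cycles by cones, used for coboundary expansion [19], [20]. The other is the method of canonical paths [21]. The new ingredient is the construction of fillings whose size is polynomial in $n$, or independent of $n$, under strong dependence between sensors.

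## III. PROBLEM FORMULATION

There are $K$ sensors with readings in a finite alphabet $\Sigma$. A *snapshot* is an element of $\mathscr X=\Sigma^K$, and a *record* is a sequence $\mathbf y=(\mathbf y_1,\dots,\mathbf y_n)\in\mathscr X^n$. We fix a nonempty family $\mathscr G$ of nonempty sets of sensors, called *groups*. Let $G=|\mathscr G|$ and let $m$ be the largest size of a group. The setting of [1] has $m=1$.

If the record has law $P$, the designer knows only the *descriptors* $P^S$, $S\in\mathscr G$. The laws consistent with them form the class

$$\mathscr P(P)=\{Q\in M_1(\mathscr X^n): Q^S=P^S\ \ \forall S\in\mathscr G\}.$$

The sharp bound on the probability of an event $A\subseteq\mathscr X^n$ is

$$\overline P(A)=\max_{Q\in\mathscr P(P)}Q(A).$$

**Definition 1**
A law $P$ on $\mathscr X^n$ is *$\kappa$-regular* if $P[\mathbf y_t=a]\ge1/\kappa$ for all $t$ and $a\in\mathscr X$, and

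$$\frac1\kappa\le\frac{P(\mathbf y_1,\dots,\mathbf y_n)}{P(\mathbf y_1,\dots,\mathbf y_t)\,P(\mathbf y_{t+1},\dots,\mathbf y_n)}\le\kappa\tag{1}$$

for all $\mathbf y$ and $1\le t<n$. A process is $\kappa$-regular if this holds for every $n$.

A Markov chain on $\mathscr X$, possibly time-varying, is $(1/\delta)$-regular if its initial and transition probabilities are at least $\delta$. So is a hidden Markov chain whose initial, transition, and emission probabilities are at least $\delta$. In both cases the ratio in (1) compares two mixtures over the state at time $t+1$, with weights in $[\delta,1]$. Regularity allows strong dependence between sensors. It is required of one law that generates the descriptors, and that law need not be known.

Let $\Omega$ be a finite set of release scenarios. Scenario $\theta$ has a source location $L(\theta)$ and a law $P_\theta$, and at least two locations occur. Scenarios with the same location may differ in wind or release mass. A *localization rule* $\psi$ maps the whole record to a location, possibly at random. Its worst-case error in scenario $\theta$ and the minimax error are

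$$e_\theta(\psi)=\max_{Q\in\mathscr P(P_\theta)}Q[\psi\ne L(\theta)],\qquad e_n^*=\min_\psi\max_{\theta\in\Omega}e_\theta(\psi).$$

## IV. SHARPNESS OF THE UNION BOUND

A *local cover* of an event $A$ is a family of sets $A_S\subseteq(\Sigma^S)^n$, $S\in\mathscr G$, such that every $\mathbf y\in A$ has $\mathbf y^S\in A_S$ for some $S$. The best union bound on $A$ is

$$\tau_P(A)=\min\sum_{S\in\mathscr G}P^S(A_S),$$

where the minimum is over local covers. Like $\overline P(A)$, it depends only on the descriptors.

**Theorem IV.1** *Let $P$ be $\kappa$-regular. For every $A\subseteq\mathscr X^n$,*

$$\overline P(A)\le\tau_P(A)\le G\Lambda_n\,\overline P(A),\tag{2}$$

*where $\Lambda_n=Cn^{m(m+1)/2}$ and $C$ depends only on $K$ and $\kappa$. If the snapshots are independent under $P$, one can take $\Lambda_n=C$.*

No symmetry of $A$, stationarity of $P$, or structure of $\mathscr G$ is assumed. The theorem follows from the next one, proved in Appendices A and B. Write $\|F\|=\mathbf E_P|F|$.

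**Theorem IV.2** *Let $P$ and $\Lambda_n$ be as in Theorem IV.1. Every function of the form $F(\mathbf y)=\sum_{S\in\mathscr G}f_S(\mathbf y^S)$ has a representation $F(\mathbf y)=\sum_{S\in\mathscr G}g_S(\mathbf y^S)$ with*

$$\sum_{S\in\mathscr G}\|g_S\|\le\Lambda_n\|F\|.$$

*Proof of Theorem IV.1:* The first inequality in (2) is the union bound. By linear programming duality there is $F=\sum_Sf_S(\mathbf y^S)$ with $F\ge\mathbf 1_A$ and $\mathbf E_PF=\overline P(A)$. Since $F\ge0$, we have $\|F\|=\overline P(A)$. Take the $g_S$ of Theorem IV.2 and set $A_S=\{g_S\ge1/G\}$. These sets cover $A$, and Markov's inequality gives $\sum_SP^S(A_S)\le G\sum_S\|g_S\|\le G\Lambda_n\overline P(A)$. ∎

## V. RELEASE DETECTION

We first adapt the method of types. Let $P$ be a stationary $\kappa$-regular process and let $P_\ell$ be the law of $\ell$ consecutive snapshots. Cut the record into $N=\lfloor n/\ell\rfloor\ge1$ blocks of length $\ell$ and a remainder. The *block type* $\mathscr E_\ell\in M_1(\mathscr X^\ell)$ is the empirical law of the blocks. Define

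$$I_\ell(R|P)=\max_{S\in\mathscr G}H(R^S|P_\ell^S),\qquad R\in M_1(\mathscr X^\ell).$$

Let $\gamma=1$ if $P$ is iid and $\ell=1$, and let $\gamma=\kappa$ otherwise. The following lemma is proved in Appendix C.

**Lemma V.1** *For every $\eta\ge0$,*

$$\overline P[I_\ell(\mathscr E_\ell|P)\ge\eta]\le G\gamma^N(N+1)^{|\mathscr X|^\ell}e^{-N\eta}.\tag{3}$$

*If $R$ is a block type and $A$ contains at least half of the records of that type, then*

$$\overline P(A)\ge\frac{e^{-NI_\ell(R|P)}}{2G^2\Lambda_n\gamma^{N+2\ell}(N+1)^{|\mathscr X|^\ell}}.\tag{4}$$

In the rest of this section $P$ describes release-free conditions. We take it to be iid with a strictly positive snapshot law $P_1$, and we write $I(R)=I_1(R|P)$.

**Theorem V.2** *For every $\Gamma\subseteq M_1(\mathscr X)$, with interior $\Gamma^\circ$,*

$$-\inf_{\Gamma^\circ}I\le\liminf_{n\to\infty}\frac1n\log\overline P[\mathscr E_1\in\Gamma]\le\limsup_{n\to\infty}\frac1n\log\overline P[\mathscr E_1\in\Gamma]\le-\inf_\Gamma I.$$

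*Proof:* The upper bound is (3). For the lower bound, apply (4) to types converging to a point of $\Gamma^\circ$, and use the continuity of $I$. ∎

Consider the detector that raises an alarm when some group's Hoeffding test fires, that is, when

$$\max_{S\in\mathscr G}H(\mathscr E_1^S|P_1^S)\ge\eta.\tag{5}$$

For $m=1$ this is the network detector used in the experiments of [1]. It is optimal for the network as a whole.

**Theorem V.3** *The detector (5) satisfies $\limsup_n\frac1n\log\overline P[\text{alarm}]\le-\eta$. Suppose another sequence of deterministic detectors satisfies this with strict inequality. Then, for all large $n$ and under every iid alternative, the miss probability of (5) is at most twice that of the other detector.*

*Proof:* The first claim is (3). By (4), for large $n$ the other detector is silent on more than half of every type class with $I(R)<\eta$. These are the classes on which (5) is silent, and an iid law is uniform on each class. ∎

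## VI. SOURCE LOCALIZATION

### A. Distributed rules suffice

**Definition 2**
A *veto rule* is given by sets $A_{\theta,S}\subseteq(\Sigma^S)^n$. Group $S$ vetoes scenario $\theta$ if $\mathbf y^S\in A_{\theta,S}$. The fusion center declares the location of the first scenario that no group vetoes, or an arbitrary location if there is none.

Each group pools its own readings and sends $|\Omega|$ bits, whatever the value of $n$.

**Theorem VI.1** *Let every $P_\theta$ be $\kappa$-regular. For every localization rule $\psi$ there is a veto rule $\psi'$ with*

$$e_\theta(\psi')\le2G\Lambda_n\,e_\theta(\psi),\qquad\forall\theta\in\Omega.$$

*Here $\Lambda_n=Cn^{m(m+1)/2}$, and $\Lambda_n=C$ if every $P_\theta$ has independent snapshots.*

*Proof:* Let $A_\theta$ be the set of records on which $\psi$ declares $L(\theta)$ with probability at most $1/2$. Then

$$\overline P_\theta(A_\theta)\le2e_\theta(\psi).\tag{6}$$

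Let $(A_{\theta,S})_S$ be an optimal local cover of $A_\theta$. If $\theta$ is not vetoed, then $\psi$ declares $L(\theta)$ with probability above $1/2$. All surviving scenarios therefore have the same location, and the veto rule errs only if the true scenario is vetoed. Hence $e_\theta(\psi')\le\tau_{P_\theta}(A_\theta)$, and (2) completes the proof. ∎

### B. The optimal error exponent

For stationary scenarios define

$$E_\ell=\frac1\ell\min_{L(\theta)\ne L(\theta')}\ \min_{R\in M_1(\mathscr X^\ell)}\max\{I_\ell(R|P_\theta),\,I_\ell(R|P_{\theta'})\}.\tag{7}$$

The inner minimum is a convex program whose data are the descriptors.

**Theorem VI.2** *Let every $P_\theta$ be a stationary $\kappa$-regular process. Then $E^*=-\lim_n\frac1n\log e_n^*$ exists, and*

$$|E^*-E_\ell|\le\frac{\log\kappa}{\ell},\qquad\forall\ell\ge1.$$

*If every $P_\theta$ is iid, then $E^*=E_1$. The exponent $E^*$ is attained by the veto rule in which group $S$ vetoes $\theta$ when*

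$$H(\mathscr E_\ell^S|P^S_{\theta,\ell})\ge\ell E_\ell,\tag{8}$$

*with $\ell=1$ in the iid case and $\ell=\lceil\sqrt{\log n}\rceil$ in general.*

*Proof:* Fix $\ell$. Taking $R=\mathscr E_\ell$ in (7) shows that two scenarios with different locations cannot both survive (8). The rule thus errs under $\theta$ only if $I_\ell(\mathscr E_\ell|P_\theta)\ge\ell E_\ell$. By (3),

$$e_n^*\le G\gamma^N(N+1)^{|\mathscr X|^\ell}e^{-N\ell E_\ell},\tag{9}$$

and the right side also bounds the error of the rule.

Conversely, let $\theta,\theta',R$ attain (7), and choose block types $R_N\to R$. For any rule $\psi$, the sets $A_\theta$ and $A_{\theta'}$ in (6) together contain every record. One of them therefore contains half of the records of type $R_N$. By (4), (6), and continuity,

$$\limsup_n-\frac1n\log e_n^*\le E_\ell+\frac{\log\gamma}{\ell}.$$

By (9), the lower limit is at least $E_\ell-(\log\gamma)/\ell$. Letting $\ell\to\infty$ shows that the limit exists, and the stated bounds follow. Finally, for $\ell=\lceil\sqrt{\log n}\rceil$ the prefactor in (9) is $e^{o(n)}$ and $E_\ell\to E^*$. ∎

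The threshold in (8) need not be computed. The rule that selects a scenario minimizing $I_\ell(\mathscr E_\ell|P_\theta)$ errs only on the same event, so it also attains $E^*$. It differs from the centralized rule of [1] in taking the *maximum* of the group divergences in place of their sum.

The worst-case laws in $e_n^*$ may change with $n$ and with the rule. The next result, proved in Appendix D, shows that the limit $E^*$ does not rest on this freedom.

**Proposition VI.3** *Let every $P_\theta$ be a stationary Markov chain on $\mathscr X$ with positive transition probabilities. For every $\varepsilon>0$ there are fixed processes $Q_\theta$ with the same descriptors as $P_\theta$ for all $n$, such that no rule has error exponent above $E^*+\varepsilon$ even when the $Q_\theta$ are known. Read in blocks of a fixed length, each $Q_\theta$ is a Markov chain with positive transition probabilities.*

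## VII. SENSOR PLACEMENT

Theorem VI.2 gives the exact value of any choice of sites and groups. For single-sensor groups it can be optimized by a Mixed Integer Linear Program (MILP). Suppose there are $M$ candidate sites. In scenario $\theta$, site $k$ produces a stationary Markov chain with positive transition probabilities $\pi^k_\theta(u,v)$. With $\rho$ denoting spectral radius, let

$$c_k(\theta,\theta')=-\min_{0\le s\le1}\log\rho\Big(\big[\pi^k_\theta(u,v)^s\,\pi^k_{\theta'}(u,v)^{1-s}\big]_{u,v\in\Sigma}\Big).$$

**Proposition VII.1** *With single-sensor groups, the optimal exponent of a set $\mathscr Y$ of sites is*

$$E^*(\mathscr Y)=\min_{L(\theta)\ne L(\theta')}\ \max_{k\in\mathscr Y}c_k(\theta,\theta').\tag{10}$$

*Hence the best exponent over all placements of $K$ sensors and all fusion rules is the value of*

$$\begin{aligned}\max\ \ &\epsilon\\ \text{s.t.}\ \ &\textstyle\sum_{k=1}^Mx_k=K,\quad x_k\in\{0,1\},\\ &\textstyle\sum_{k=1}^Mw_{\theta\theta'k}=1,\quad0\le w_{\theta\theta'k}\le x_k,\\ &\epsilon\le\textstyle\sum_{k=1}^Mc_k(\theta,\theta')\,w_{\theta\theta'k},\end{aligned}$$

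*with the last two lines imposed whenever $L(\theta)\ne L(\theta')$.*

*Proof:* Independent chains form a regular process with these descriptors, so Theorem VI.2 applies. In (7) the marginals $R^k$ can be chosen separately. The inner minimum is therefore the largest Chernoff information between $P^k_{\theta,\ell}$ and $P^k_{\theta',\ell}$ [22, Sec. 11.9]. By the Perron-Frobenius theorem, $\sum(P^k_{\theta,\ell})^s(P^k_{\theta',\ell})^{1-s}$ is within a constant factor of $\rho^\ell$, uniformly in $s$ and $\ell$. This gives (10). For fixed $\mathbf x$, the best $w$ selects the largest $c_k$ among the occupied sites. ∎

The MILP has the form used in [1], [2], but its constraints are indexed by pairs of scenarios instead of pairs of locations. This matters. Suppose a release at one location reaches only sensor 1 or only sensor 2, depending on the wind, and a release at another location reaches neither. No single sensor separates the locations, yet (10) is positive. Since the groups are disjoint here, (10) can also be derived from the best-source theorem of [7].

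## VIII. ILLUSTRATIVE EXAMPLES

All sensors in this section are binary. Let $c(\epsilon)=-\log\big(2\sqrt{\epsilon(1-\epsilon)}\big)$, the Chernoff information of a bit observed with flip probability $\epsilon<1/2$.

### A. Condition (1) cannot be dropped

Let $K=3$ and let $\mathscr G$ consist of all pairs. Draw $z$ once, uniformly from $\{100,010,001\}$. At every time sensor $k$ reports $z^k$, flipped independently with probability $1/4$. Let $\hat z^k$ be the majority of its readings and let $A=\{\hat z=000\}$.

The function $F=(\hat z^1+\hat z^2+\hat z^3-1)^2$ is a sum of functions of pairs. It satisfies $\mathbf 1_A\le F\le4$ and vanishes when $\hat z=z$. Hoeffding's inequality gives $\overline P(A)\le\mathbf E_PF\le12e^{-n/8}$.

Now let $P_0$ be the law obtained with $z=000$. Every pair satisfies $P^S\ge P_0^S/3$, so $\tau_P(A)\ge P_0(A)/3\to1/3$. The two sides of (2) differ exponentially, although every snapshot has probability at least $1/64$.

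### B. Overlapping groups can beat every single group

There are two iid scenarios $\theta\in\{0,1\}$ with different locations. Sensor 2 is a wind vane and reports a fair bit. When it reads 0, sensor 1 reports $\theta$ with flip probability $\epsilon$ and sensor 3 reports an independent fair bit. When it reads 1, their roles are exchanged. Let $\mathscr G=\{\{1,2\},\{2,3\}\}$.

Either group alone has exponent at most $\log2$, since each snapshot is uninformative for it with probability $1/2$. Under any $R$, however, some wind direction has probability at least $1/2$, and the chain rule gives $E_1\ge c(\epsilon)/2$. The uniform $R$ attains this bound. Thus $E^*=c(\epsilon)/2$, which is unbounded as $\epsilon\to0$.

### C. Adding log-likelihoods can lose a factor of order K

Take two iid scenarios and single-sensor groups. Sensor 1 reports $\theta$ with flip probability $\epsilon$, so $E^*\ge c(\epsilon)$. The other sensors have flip probability $\frac12-\beta$, where $\beta$ solves

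$$2\beta\log\frac{1+2\beta}{1-2\beta}=\frac2{K-1}\log\frac{1-\epsilon}\epsilon.$$

One consistent law makes these $K-1$ sensors identical. The sum of log-likelihoods then errs whenever their flip frequency is at least $\frac12+\beta$. This event has exponent equal to the displayed quantity, which is $O(1/K)$.

## IX. CONCLUSIONS

For regular descriptors of arbitrary sensor groups, local vetoes are minimax optimal up to a polynomial factor, and up to a constant factor when the descriptors are independent over time. This determines the optimal localization exponent for stationary scenarios, and the optimal placement in the Markov model of [1] with positive transition probabilities.

The constant $C$ grows quickly with $K$ and $\kappa$, so the results concern a fixed network and long records. They assume that the descriptors are known exactly and that nothing else is known. Further knowledge, such as independence over time of the joint snapshots, can permit better exponents. We do not know whether the polynomial factor is necessary for Markov chains.

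## APPENDIX A
## PROOF OF THEOREM IV.2

Fix a set $S$ of $d\ge1$ sensors and relabel so that $S=\{1,\dots,d\}$. For an integer $r\ge1$ let $\mathscr Q=\{0,\dots,r\}^d$ and $\mathbf r=(r,\dots,r)$. A *cell* is a set $p+\{0,1\}^d$ with $p\in\{0,\dots,r-1\}^d$. We write $q^0,q^1,\dots$ for points of $\mathscr Q$, $q_k$ for the $k$th coordinate of a point $q$, and $\mathbf e_k$ for the $k$th unit vector.

### A. A discrete Stokes formula

For a cell with corner $p$ and a permutation $\sigma$ of $S$, let $v_i=p+\mathbf e_{\sigma(1)}+\dots+\mathbf e_{\sigma(i)}$ for $0\le i\le d$. For $\Phi:\mathscr Q^d\to\mathbb R$ define

$$\Delta_{p,\sigma}\Phi=\sum_{\omega\in\{0,1\}^d}(-1)^{\omega_1+\dots+\omega_d}\,\Phi(v_{1-\omega_1},\dots,v_{d-\omega_d}).$$

This vanishes if $\Phi$ does not depend on one of its arguments. Call $\Phi$ *anchored* if, for each $k$, it does not change when its $k$th argument moves within the face $\{q_k=r\}$.

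**Lemma A.1** *There are linear functionals $\Psi_1,\dots,\Psi_d$ such that every anchored $\Phi$ satisfies*

$$\Phi(\mathbf r,\dots,\mathbf r)=\sum_{p,\sigma}\operatorname{sgn}(\sigma)\,\Delta_{p,\sigma}\Phi+\sum_{k=1}^d\Psi_k\Phi,\tag{11}$$

*and $\Psi_k$ evaluates $\Phi$ only at tuples whose points all lie on the face $\{q_k=0\}$.*

*Proof:* Anchored functions are spanned by products $u_1(q^1)\cdots u_d(q^d)$ with $u_k$ constant on $\{q_k=r\}$. All expressions below are multilinear in the $u_k$, so it suffices to treat such products. For $d=1$ the sum in (11) telescopes. For $d\ge2$ put

$$h(w_0,\dots,w_{d-1})=u_1(w_0)\prod_{k=2}^d[u_k(w_{k-1})-u_k(w_{k-2})],$$

and let $h_i$ be the value of $h$ at $(v_0,\dots,v_d)$ with $v_i$ omitted. We claim that

$$\Delta_{p,\sigma}\Phi=\prod_{k=1}^d[u_k(v_k)-u_k(v_{k-1})]=\sum_{i=0}^d(-1)^ih_i.\tag{12}$$

The second equality is the Leibniz rule for cup products [23]. To check it, set

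$$\alpha_i=u_1(v_0)\prod_{k=2}^i[u_k(v_{k-1})-u_k(v_{k-2})]\prod_{k=i+1}^d[u_k(v_k)-u_k(v_{k-1})].$$

Then $h_i=\alpha_i+\alpha_{i+1}$ for $0<i<d$, and $h_d=\alpha_d$. The alternating sum is $h_0-\alpha_1$, which is the product in (12).

Multiply (12) by $\operatorname{sgn}(\sigma)$ and sum over $p$ and $\sigma$. The terms with $0<i<d$ cancel in pairs on exchanging $\sigma(i)$ and $\sigma(i+1)$. If $p_{\sigma(1)}<r-1$, the term $i=0$ of $(p,\sigma)$ cancels the term $i=d$ of $(p+\mathbf e_{\sigma(1)},\sigma')$, where $\sigma'=(\sigma(2),\dots,\sigma(d),\sigma(1))$. Indeed, the two terms have the same points and $\operatorname{sgn}\sigma'=(-1)^{d-1}\operatorname{sgn}\sigma$.

Two kinds of terms remain. Those with $i=d$ and $p_{\sigma(d)}=0$ involve only points of the face $\{q_{\sigma(d)}=0\}$, and we absorb them into $\Psi_{\sigma(d)}$. Those with $i=0$ and $p_{\sigma(1)}=r-1$ involve only points of $\{q_{\sigma(1)}=r\}$. They vanish if $\sigma(1)\ge2$, because $u_{\sigma(1)}$ is constant there.

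The terms of the second kind with $\sigma(1)=1$ add up to $u_1(r\mathbf e_1)$ times the first sum in (11) for $u_2,\dots,u_d$ on the $(d-1)$-dimensional grid $\{q_1=r\}$. We apply the induction hypothesis to that sum. Since $u_1(r\mathbf e_1)=u_1(\mathbf r)$, and $r\mathbf e_1$ lies on every face $\{q_k=0\}$ with $k\ge2$, we obtain (11). ∎

### B. Interpolating kernels

Divide the sensors into $d+1$ *parts*. For $1\le k\le d$, part $k$ is sensor $k$. Part 0 consists of all other sensors and may be empty. The next lemma is proved in Appendix B.

**Lemma A.2** *Let $P$ be $\kappa$-regular. There are numbers $r$ and $B$, and signed measures $M_{\mathbf q}(\mathbf y,\cdot)$ of total mass one on $\mathscr X^n$, indexed by $\mathbf y\in\mathscr X^n$ and $\mathbf q=(q^0,\dots,q^d)\in\mathscr Q^{d+1}$, with the following properties.*

1) *$M_{\mathbf q}(\mathbf y,\cdot)$ depends on $\mathbf y$ only through $\mathbf y^S$, and only through $\mathbf y^{S\setminus\{k\}}$ if $q^0_k=\dots=q^d_k=0$.*
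2) *For $0\le k\le d$, its marginal on the sensors outside part $k$ does not depend on $q^k$.*
3) *If $k\in S$ and $q^k_k=r$, it is supported on $\{\mathbf x:\mathbf x^k=\mathbf y^k\}$.*
4) *If $q^0,\dots,q^d$ lie in one cell, then $M_{\mathbf q}\ge0$ and $\sum_{\mathbf y}P(\mathbf y)M_{\mathbf q}(\mathbf y,\mathbf x)\le BP(\mathbf x)$ for all $\mathbf x$.*

*One can take $r=n$ and $B=\kappa^{d(2^{d+2}+5)}$. If the snapshots are independent, one can take $r=1+\lceil2d^2\kappa^3\rceil$ and $B=1$.*

Write $(M_{\mathbf q}f)(\mathbf y)=\sum_{\mathbf x}M_{\mathbf q}(\mathbf y,\mathbf x)f(\mathbf x)$. Suppose $F=\sum_Tf_T(\mathbf y^T)$, where $S$ is one of the sets $T$ and no other $T$ contains $S$. For fixed $\mathbf y$ define

$$\Phi_{\mathbf y}(q^1,\dots,q^d)=(M_{\mathbf q}f_S)(\mathbf y).$$

By property 2 this does not depend on $q^0$. By properties 2 and 3 it is anchored, and $\Phi_{\mathbf y}(\mathbf r,\dots,\mathbf r)=f_S(\mathbf y^S)$. By property 1 with $q^0=\mathbf 0$, the quantity $\Psi_k\Phi_{\mathbf y}$ is a function of $\mathbf y^{S\setminus\{k\}}$. Lemma A.1 therefore gives

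$$f_S(\mathbf y^S)=g_S(\mathbf y^S)+\sum_{k\in S}\big(\text{a function of }\mathbf y^{S\setminus\{k\}}\big),\tag{13}$$

where $g_S=\sum_{p,\sigma}\operatorname{sgn}(\sigma)\Delta_{p,\sigma}\Phi_{\mathbf y}$.

In the term indexed by $(p,\sigma)$, take $q^0=p$. Every $T\ne S$ misses some $k\in S$. By property 2, $M_{\mathbf q}f_T$ then does not depend on $q^k$, so $\Delta_{p,\sigma}$ annihilates it. We may thus replace $f_S$ by $F$ in this term. The term becomes a signed sum of $2^d$ functions $M_{\mathbf q}F$, each with $\mathbf q$ in one cell. Property 4 gives $\|M_{\mathbf q}F\|\le B\|F\|$, and hence

$$\|g_S\|\le2^d\,d!\,r^dB\,\|F\|.\tag{14}$$

### C. Induction on the group size

Let $\mathscr G_d$ be the family of subsets of groups that have at most $d$ elements. Let $\lambda_d$ be the smallest constant for which Theorem IV.2 holds for $\mathscr G_d$. Only constant functions occur for $d=0$, so $\lambda_0=1$.

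Given $F=\sum_{T\in\mathscr G_d}f_T$, apply (13) and (14) to each $S\in\mathscr G_d$ of size $d$. With $a_d=\binom Kd2^dd!\,r^dB$, we get $\sum_{|S|=d}\|g_S\|\le a_d\|F\|$. The remainder $F-\sum_{|S|=d}g_S$ is a sum of functions indexed by $\mathscr G_{d-1}$, and its norm is at most $(1+a_d)\|F\|$. Hence

$$\lambda_d\le a_d+(1+a_d)\lambda_{d-1},\qquad\text{so that}\qquad\lambda_m\le\prod_{d=1}^m(1+2a_d).$$

Finally, assign each member of $\mathscr G_m$ to one group containing it and add the corresponding functions. The two choices of $r$ and $B$ in Lemma A.2 give the two values of $\Lambda_n$. ∎

## APPENDIX B
## PROOF OF LEMMA A.2

### A. Regular laws

Let $r=n$. Given $\mathbf y$, draw independent records $\mathbf z(J)\sim P(\cdot\,|\,\mathbf y^J)$, one for each $J\subseteq S$. Thus $\mathbf z(J)$ agrees with $\mathbf y$ on the sensors in $J$. For $q\in\mathscr Q$ define a record $\mathbf w(q)$ by

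$$\mathbf w(q)_t=\mathbf z(J(q,t))_t,\qquad J(q,t)=\{k\in S:t\le q_k\}.$$

Let $M_{\mathbf q}(\mathbf y,\cdot)$ be the law of the record whose part $k$ is copied from $\mathbf w(q^k)$, for $0\le k\le d$. Property 2 is immediate. Properties 1 and 3 hold because $k$ belongs to no $J(q,t)$ when $q_k=0$, and to every $J(q,t)$ when $q_k=n$.

For property 4, let the points $q^k$ lie in the cell with corner $p$. Call the times $p_1+1,\dots,p_d+1$ *special*. Partition $\{1,\dots,n\}$ into the special times and the maximal intervals free of them. There are at most $2d+1$ pieces. On each nonspecial piece, the output coincides with a single record $\mathbf z(J)$.

Let $P'$ be the product of the marginals $P_Z$ of $P$ over the pieces $Z$. Iterating (1) gives $\kappa^{-2d}\le P/P'\le\kappa^{2d}$, and the same bounds hold for the marginals on any set of sensors. When $\mathbf y\sim P$, the joint law of $\mathbf y$ and the records $\mathbf z(J)$ is

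$$P(\mathbf y)\prod_{J\subseteq S}\mathbf 1\{\mathbf z(J)^J=\mathbf y^J\}\,\frac{P(\mathbf z(J))}{P^J(\mathbf y^J)}.$$

This is at most $\kappa^{2d(2^{d+1}+1)}$ times the same expression with $P'$ in place of $P$. Under the latter law the pieces are independent, and each $\mathbf z(J)$ has law $P_Z$ on piece $Z$. Ignoring the special times, the probability that the output equals $\mathbf x$ is therefore at most

$$\kappa^{2d(2^{d+1}+1)}\prod_{Z\text{ nonspecial}}P_Z(\mathbf x_Z).$$

Each snapshot has probability at least $1/\kappa$, so the product is at most $\kappa^dP'(\mathbf x)\le\kappa^{3d}P(\mathbf x)$. This proves property 4.

### B. Independent snapshots

With $B=1$ and a common $r$, all four properties are preserved by products over time. It therefore suffices to treat one snapshot, whose law $P$ satisfies $P(a)\ge1/\kappa$. Note that $|\mathscr X|\le\kappa$.

*Step 1: a positive coupling.* Let $U$ be uniform on $\mathscr X$, and define a law on pairs $(a,b)$ by

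$$V(a,b)=\kappa^{-1}U(a)U(b)+\big(P(a)-\kappa^{-1}U(a)\big)\mathbf 1\{a=b\}.$$

Under $V$, a snapshot that takes any fixed set of sensors from $a$ and the rest from $b$ has law $P$. Moreover, $V(b\,|\,a^J)\ge\kappa^{-1}|\mathscr X|^{-2}\ge\kappa^{-3}$ for every $J$.

*Step 2: interpolation.* For $q\in\mathscr Q$ put $s_k=\min\{1,q_k/(r-1)\}$ and

$$\nu_q(a,b)=\sum_{J\subseteq S}\ \prod_{k\in J}s_k\prod_{k\in S\setminus J}(1-s_k)\ V(b\,|\,a^J).$$

This is a probability kernel with entries at least $\kappa^{-3}$. It depends only on those $a^k$ with $k\in S$ and $q_k>0$. It is affine in each $s_k$ with values in $[0,1]$, so

$$|\nu_q(a,b)-\nu_{q'}(a,b)|\le\frac d{r-1}\tag{15}$$

whenever $q$ and $q'$ lie in one cell. If $q_k\ge r-1$ for all $k$ in a set $J_0\subseteq S$, only sets $J\supseteq J_0$ carry weight. For $a\sim P$, the tower property then gives

$$\mathbf E[\nu_q(a,\cdot)\,|\,a^{J_0}]=V(\cdot\,|\,a^{J_0}).\tag{16}$$

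*Step 3: one parameter for each part.* For a signed measure on $\mathscr X$, let $\mathsf U_k$ be the operator that averages its mass function over part $k$. The $\mathsf U_k$ are commuting projections and do not increase the maximum norm. Put $D_k=(\mathrm{Id}-\mathsf U_k)\mathsf U_{k+1}\cdots\mathsf U_d$ for $0\le k\le d$. By telescoping, every probability law $\nu$ satisfies

$$\nu=U+\sum_{k=0}^dD_k\nu.\tag{17}$$

Define

$$\tilde\nu_{\mathbf q}(a,\cdot)=U+\sum_{k=0}^dD_k\,\nu_{q^k}(a,\cdot).$$

Since $\mathsf U_kD_k=0$, this measure has total mass one, and its marginal outside part $k$ does not depend on $q^k$. If all the $q^k$ lie in one cell, then (15) and (17) give

$$|\tilde\nu_{\mathbf q}-\nu_{q^0}|\le\frac{2d^2}{r-1}\le\kappa^{-3},$$

and so $\tilde\nu_{\mathbf q}\ge0$.

*Step 4: overwriting.* Let $J_0=\{k\in S:q^k_k=r\}$. Let $M_{\mathbf q}(a,\cdot)$ be the image of $\tilde\nu_{\mathbf q}(a,\cdot)$ under the map that overwrites $b^k$ with $a^k$ for all $k\in J_0$. Whether sensor $k$ is overwritten depends only on $q^k$. Properties 1, 2, and 3 follow.

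Suppose all the $q^j$ lie in one cell. Then $M_{\mathbf q}\ge0$, and $q^j_k\ge r-1$ for every $j$ and every $k\in J_0$. By (16), (17), and linearity,

$$\mathbf E[\tilde\nu_{\mathbf q}(a,\cdot)\,|\,a^{J_0}]=V(\cdot\,|\,a^{J_0}).$$

Thus $(a^{J_0},b)$ has the same law as under $V$. By Step 1 the overwritten snapshot has law $P$, which is property 4 with $B=1$. ∎

## APPENDIX C
## PROOF OF LEMMA V.1

We use the standard estimates for $N$ iid draws from a law $\mu$ on at most $a$ letters [22, Sec. 11.1]. There are at most $(N+1)^a$ types. The class of a type $R$ has probability between $(N+1)^{-a}e^{-NH(R|\mu)}$ and $e^{-NH(R|\mu)}$.

By (1), the law of the $N$ blocks of group $S$ is at most $\gamma^N(P^S_\ell)^{\otimes N}$. The upper estimate and a union bound over groups give (3).

For (4), let $\mathscr T$ be the set of records of block type $R$, and let $(A_S)$ be an optimal local cover of $A$. For some $S$, the event $\{\mathbf y^S\in A_S\}$ contains a fraction at least $1/(2G)$ of $\mathscr T$. By symmetry under permutations of the blocks, the uniform law on $\mathscr T$ projects to the uniform law on the set $\mathscr T^S$ of group records of block type $R^S$. Hence $A_S$ contains a fraction at least $1/(2G)$ of $\mathscr T^S$.

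By regularity, each element of $\mathscr T^S$ has probability at least $\gamma^{-N-2\ell}$ times the product of its $N$ block probabilities. Here $\gamma^{-2\ell}$ accounts for the remainder. That product is constant on $\mathscr T^S$, so

$$\tau_P(A)\ge P^S(A_S)\ge\frac{e^{-NH(R^S|P_\ell^S)}}{2G\,\gamma^{N+2\ell}(N+1)^{|\mathscr X|^\ell}}.$$

Theorem IV.1 now gives (4). ∎

## APPENDIX D
## PROOF OF PROPOSITION VI.3

Let all transition probabilities be at least $\delta>0$. Theorem VI.2, applied to each pair of scenarios, shows that some pair $\theta,\theta'$ with different locations has optimal exponent $E^*$ on its own. By the minimax theorem, at horizon $\ell$ there are $V_\theta\in\mathscr P(P_{\theta,\ell})$ and $V_{\theta'}\in\mathscr P(P_{\theta',\ell})$ with

$$\zeta_\ell:=\sum_{\mathbf w\in\mathscr X^\ell}\min\{V_\theta(\mathbf w),V_{\theta'}(\mathbf w)\}=\min_\psi\,[e_\theta(\psi)+e_{\theta'}(\psi)]\ge e^{-\ell E^*-o(\ell)}.$$

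Let $W_\theta(\mathbf w,z\,|\,a)$ be the $P_\theta$-probability that snapshot $a$ is followed by the $\ell$ snapshots $\mathbf w$ and then by the snapshot $z$. Then $W_\theta(\mathbf w,z\,|\,a)\ge\delta^2P_{\theta,\ell}(\mathbf w)$. Define

$$\widetilde W_\theta(\mathbf w,z\,|\,a)=W_\theta(\mathbf w,z\,|\,a)+\tfrac{\delta^2}2\big[V_\theta(\mathbf w)-P_{\theta,\ell}(\mathbf w)\big].$$

This is a strictly positive kernel, and it is at least $\frac{\delta^2}2V_\theta(\mathbf w)$. For each $a$ and each $S\in\mathscr G$, it gives $(\mathbf w^S,z)$ the same law as $W_\theta$ does.

Start from an unobserved stationary snapshot and iterate $\widetilde W_\theta$ to obtain $Q_\theta$. Each block depends on the past only through the preceding $z$, so $Q_\theta$ has the descriptors of $P_\theta$ for all $n$. Define $Q_{\theta'}$ in the same way, and leave the other scenarios unchanged.

Under both $Q_\theta$ and $Q_{\theta'}$, a block $(\mathbf w,z)$ has conditional probability at least $\frac{\delta^2}2\min\{V_\theta(\mathbf w),V_{\theta'}(\mathbf w)\}$. The two error probabilities of any rule on $n$ snapshots therefore sum to at least $(\delta^2\zeta_\ell/2)^{\lceil n/(\ell+1)\rceil}$. Its exponent is at most $(\ell E^*+o(\ell))/(\ell+1)$, which is below $E^*+\varepsilon$ for large $\ell$. ∎

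## REFERENCES

[1] R. T. Locke and I. C. Paschalidis, "Model-free stochastic localization of CBRN releases," *IEEE Trans. Signal Processing*, vol. 61, 2013.

[2] I. C. Paschalidis and D. Guo, "Robust and distributed stochastic localization in sensor networks: Theory and experimental results," *ACM Trans. Sensor Networks*, vol. 5, no. 4, 2009.

[3] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, 1965.

[4] J. N. Tsitsiklis and M. Athans, "On the complexity of decentralized decision making and detection problems," *IEEE Trans. Automatic Control*, vol. 30, 1985.

[5] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Information Theory*, vol. 38, 1992.

[6] L. Rüschendorf, "Robust tests against dependence," *Probab. Math. Statist.*, vol. 6, 1985.

[7] H. de Oliveira, Y. Ishii, and X. Lin, "Robust aggregation of correlated information," arXiv:2106.00088.

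[8] V. Vovk and R. Wang, "E-values: Calibration, combination and applications," *Ann. Statist.*, vol. 49, 2021.

[9] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[10] L. Yu and V. Y. F. Tan, "Asymptotic coupling and its applications in information theory," arXiv:1712.06804.

[11] L. Yu, "Asymptotics for Strassen's optimal transport problem," arXiv:1912.02051.

[12] N. N. Vorob'ev, "Consistent families of measures and their extensions," *Theory Probab. Appl.*, vol. 7, 1962.

[13] X. V. Doan, X. Li, and K. Natarajan, "Robustness to dependency in portfolio optimization using overlapping marginals," *Operations Research*, vol. 63, 2015.

[14] H. G. Kellerer, "Verteilungsfunktionen mit gegebenen Marginalverteilungen," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 3, 1964.

[15] N. A. Gladkov, A. V. Kolesnikov, and A. P. Zimin, "The multistochastic Monge–Kantorovich problem," arXiv:2008.07926.

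[16] C. J. Stone, "The use of polynomial splines and their tensor products in multivariate function estimation," *Ann. Statist.*, vol. 22, 1994.

[17] G. Chastaing, F. Gamboa, and C. Prieur, "Generalized Hoeffding-Sobol decomposition for dependent variables: Application to sensitivity analysis," arXiv:1112.1788.

[18] M. Hartz, "Topological isomorphisms for some universal operator algebras," *J. Funct. Anal.*, vol. 263, 2012.

[19] M. Gromov, "Singularities, expanders and topology of maps. Part 2: From combinatorics to topology via algebraic isoperimetry," *Geom. Funct. Anal.*, vol. 20, 2010.

[20] Y. Dikstein and I. Dinur, "Coboundary and cosystolic expansion without dependence on dimension or degree," arXiv:2304.01608.

[21] M. Jerrum and A. Sinclair, "Approximating the permanent," *SIAM J. Computing*, vol. 18, 1989.

[22] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

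[23] A. Hatcher, *Algebraic Topology*. Cambridge University Press, 2002.
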